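# Hidden convexity and the solution sets of pseudoinvex programs with $C^1$ kernels satisfying Condition C

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudoinvex programs, defined by the upper Dini directional derivative, are studied on an open convex subset of $R^n$, for a continuously differentiable kernel satisfying Condition C. It is proved that if the objective is continuous and attains its minimum, then a homeomorphism of the feasible set onto the open unit ball turns it into a convex function. No differentiability or growth condition is imposed on the objective, and the solution set may be unbounded. The solution sets of these programs are classified up to homeomorphism: they are exactly the closed balls of dimension at most $n$ with a closed part of the boundary sphere removed. Examples show that convexification can fail for Lipschitz kernels, and for feasible sets that are only homeomorphic to $R^n$. The results also describe the solution sets of the variational-like inequalities of Liu et al. (J. Inequal. Appl., 2011, 32, 2011), under the same assumptions.

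**Keywords:** Solution sets, Pseudoinvex programs, Condition C, Hidden convexity, Variational-like inequalities

## 1 Introduction

When a program has more than one optimal solution, one wants to know what the set of all of them looks like. Mangasarian [1] described the solution set of a differentiable convex program in terms of one known solution. Jeyakumar and Yang [2] did so for pseudolinear programs, and Yang [3] for differentiable pseudoinvex programs. Liu et al. [4] treated nondifferentiable pseudoinvex programs whose kernel $\eta$ satisfies Condition C of Mohan and Neogy [5]. These results test membership in the solution set and show that it is $\eta$-invex. They leave its shape open, since every set is invex for some kernel satisfying Condition C.

The shape of the solution set bears on an older question. The functions introduced by Hanson [6] were named invex by Craven [7], with reference to convex functions written in other coordinates. Ben-Israel and Mond [8] showed that a differentiable function is invex as soon as its stationary points are global minimizers, so invexity alone does not give such coordinates. Condition C is the hypothesis most often added to it; its use is examined critically by Zălinescu [9]. Convexifying coordinates are known under analytic hypotheses of another kind. Grüne et al. [10] treated smooth proper functions with a single critical point, in dimensions other than 4 and 5. Boumal et al. [11] proved that a smooth Polyak–Łojasiewicz function on $R^n$ can be transformed into a convex quadratic exactly when its solution set is diffeomorphic to a Euclidean space. They also showed that this set can be the Whitehead manifold, and Sontag [12] weakened their gradient inequality. For invex functions with suitable behavior at infinity, Thoma et al. [13] proved that the sublevel sets are connected.

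In this paper, we answer both questions for $C^1$ kernels satisfying Condition C on an open convex set. We prove that every continuous pseudoinvex function with a minimizer becomes convex after a homeomorphism onto the open unit ball (Theorem 5.1). We also determine all homeomorphism types of nonempty closed solution sets (Theorem 4.2). The objective need not be differentiable, and the solution set need not be bounded. The main step is to show that the kernel fibers the feasible set by convex pieces of affine subspaces, over a base diffeomorphic to a Euclidean space.

## 2 Preliminaries

Let $\Gamma\subseteq R^n$ be nonempty, $f:\Gamma\to R$ and $\eta:\Gamma\times\Gamma\to R^n$. We write $B$ for the open unit ball of $R^n$, $\bar B^m$ for the closed unit ball of $R^m$, $\operatorname{cone}$ for the convex conic hull, and $t_+=\max\{t,0\}$.

**Definition 2.1.** (See [14]) *The set $\Gamma$ is $\eta$-invex if $y+\lambda\eta(x,y)\in\Gamma$ for all $x,y\in\Gamma$ and $\lambda\in[0,1]$. The function $f$ is preinvex if, in addition,*
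$$f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y).$$

**Definition 2.2.** (See [4]) *Let $f'_+(y;d)=\limsup_{t\to0^+}(f(y+td)-f(y))/t$. The function $f$ is pseudoinvex with respect to $\eta$ on the $\eta$-invex set $\Gamma$ if*
$$x,y\in\Gamma,\quad f(x)<f(y)\ \Rightarrow\ f'_+(y;\eta(x,y))<0 .$$

Every preinvex function is pseudoinvex. For $\eta(x,y)=x-y$, pseudoinvexity is pseudoconvexity.

**Condition A** (See [4]): $f(y+\eta(x,y))\le f(x)$ for all $x,y\in\Gamma$.

**Condition C** (See [5]): for all $x,y\in\Gamma$ and $\lambda\in[0,1]$,
$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

**Definition 2.3.** *We call $\eta$ a regular kernel on $\Gamma$ if $\Gamma$ is open, convex and $\eta$-invex, and $\eta$ is of class $C^1$ and satisfies Condition C.*

**Definition 2.4.** *A star body in $R^m$ is a set $\{p\le1\}$, where $p:R^m\to[0,\infty)$ is continuous, positively homogeneous, and locally Lipschitz on $\{p>0\}$.*

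We use invariance of domain and two standard facts from [15]: a $C^1$ manifold has a compatible $C^\infty$ structure, and a $C^1$ vector bundle over a Euclidean space is $C^1$-trivial. The next three lemmas are essentially known. We prove them in the forms needed.

**Lemma 2.1.** (See [16]) *Let $G\subseteq R^n$ be open and connected, and let $r:G\to G$ be $C^1$ with $r\circ r=r$. Then $r(G)$ is a connected $C^1$ submanifold, closed in $G$, with tangent space $\operatorname{im}Dr(y)$ at $y$. Near each point of $r(G)$, the map $r$ is $C^1$-conjugate to a linear projection.*

*Proof.* Take the point to be $0$, and put $Q=Dr(0)$, so that $Q^2=Q$. The map $u=Qr+(I-Q)(\mathrm{id}-r)$ satisfies $Du(0)=I$ and $u\circ r=Qu$. Since $r(G)$ is the fixed point set of $r$, the assertions follow. ∎

**Lemma 2.2.** *Let $N$ be a $C^\infty$ manifold of dimension $l$, let $V:N\to[0,\infty)$ be proper and $C^1$, and let $\xi$ be a complete $C^\infty$ vector field with flow $\psi_t$. Suppose that $dV(\xi)<0$ off a point $o$, and that $\xi=-u$ in a chart $u$ centered at $o$. Then*
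$$\Theta(y)=e^t\,u(\psi_t(y))\qquad(t\text{ large})$$
*is a diffeomorphism of $N$ onto $R^l$ which carries $\xi$ to the field $y\mapsto-y$.*

*Proof.* Forward orbits are relatively compact and $V$ is constant on their limit sets, so they converge to $o$. The formula is therefore independent of large $t$. It defines an injective local diffeomorphism with $\Theta\circ\psi_t=e^{-t}\Theta$. The image contains a ball about $0$ and is invariant under dilations. ∎

A vector is called *tangent* to a set $K$ at $q$ if it is the right derivative at $0$ of a curve in $K$ starting at $q$. This notion is preserved by $C^1$ maps.

**Lemma 2.3.** (Compare [17,18]) *Let $K$ be relatively closed in an open subset of a Euclidean space, and let $V_1,\dots,V_j$ be continuous fields tangent to $K$ near $y\in K$. If $w\in\operatorname{int}\operatorname{cone}\{V_i(y)\}$, then there is $\delta>0$ such that*
$$w'\in\operatorname{cone}\{V_i(q)\}\quad\text{and}\quad q+tw'\in K$$
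*whenever $q\in K$, $|q-y|<\delta$, $|w'-w|<\delta$ and $0\le t<\delta$.*

*Proof.* If the first assertion failed, separation and a passage to the limit would give a unit vector $\zeta$ with $\langle\zeta,V_i(y)\rangle\le0\le\langle\zeta,w\rangle$ for all $i$. This is impossible for an interior point $w$.

Now decrease $\delta$, and put $h(t)=\operatorname{dist}(q+tw',K)^2$. The point $q+tw'$ has a nearest point $q'\in K$, close to $y$. The vector $\zeta=q+tw'-q'$ satisfies $\langle\zeta,V_i(q')\rangle\le0$ for all $i$, hence $\langle\zeta,w'\rangle\le0$. Thus, for $s>0$,
$$h(t+s)\le|\zeta+sw'|^2\le h(t)+s^2|w'|^2 .$$
The continuous function $h$ has nonpositive upper right derivative and $h(0)=0$, so $h=0$. ∎

## 3 Regular kernels and pseudoinvexity

In this section, $\eta$ is a regular kernel on $\Gamma$. Put
$$T(x,y)=y+\eta(x,y),\qquad L_y=\{x\in\Gamma:T(x,y)=x\},\qquad A(y)=D_1T(y,y).$$
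Condition C says that
$$T(y,z)=y,\qquad T(x,z)=T(x,y),\qquad\forall z\in[y,T(x,y)].\tag{3.1}$$
In particular, $T(y,y)=y$, and so $D_2T(y,y)=I-A(y)$. Write $P_y=\operatorname{im}A(y)$ and $H_y=\ker A(y)$.

**Lemma 3.1.** *The maps $A(y)$ are projections of constant rank $k$, and $T(\cdot,y)$ retracts $\Gamma$ onto*
$$L_y=(y+P_y)\cap\Gamma .$$
*Moreover, $x\in L_y$ if and only if $y\in L_x$, and the spaces $P_y$ form a $C^1$ vector bundle.*

*Proof.* If $T(x,y)=x$, then (3.1) gives $T(y,x)=y$, which proves the symmetry. For $z\in[y,T(x,y)]$, (3.1) gives $y\in L_z$, hence $z\in L_y$. Therefore $T(\cdot,y)$ is a retraction onto $L_y$, and $L_y$ is star-shaped about $y$. Differentiating the retraction at $y$ gives $A(y)^2=A(y)$. The rank equals the trace, so it is constant.

By Lemma 2.1, $L_y$ is a $k$-dimensional submanifold tangent to $P_y$ at $y$. Being star-shaped, it lies in $y+P_y$. It is thus open and closed in the convex set $(y+P_y)\cap\Gamma$, and equals it.

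Finally, choose $x_i\in L_y$ such that the vectors $x_i-y$ form a basis of $P_y$. The fields $\eta(x_i,\cdot)$ form a $C^1$ frame of $P$ near $y$. ∎

**Example 3.1.** Write $x=(x',x'')\in R^k\times R^{n-k}$, and let $h$ satisfy $h(x,x'')=x'$. Then
$$\eta(x,y)=(h(x,y'')-y',\,0)$$
satisfies Condition C, whatever the regularity of $h$. A function which is convex in $x'$ and satisfies Condition A is preinvex for this kernel.

**Example 3.2.** Substitution shows that $\eta(x,y)=(x_1-y_1,\ x_2-y_2,\ y_1x_2-y_2x_1)$ is a regular kernel on $R^3$. The planes $P_y=\{v:v_3=y_1v_2-y_2v_1\}$ form the standard contact structure. Thus the sets $L_y$ need not partition $\Gamma$.

Nevertheless, every point of $\Gamma$ selects a subfamily which does.

**Theorem 3.1.** *Let $\bar x\in\Gamma$, $r=T(\bar x,\cdot)$, $F=r(\Gamma)$ and $l=n-k$. Then*

(i) *$r^{-1}(z)=L_z$ for every $z\in F$;*

(ii) *$F$ is a $C^1$ submanifold which is $C^1$-diffeomorphic to $R^l$;*

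(iii) *for some positive $C^1$ function $\gamma$, the map $y\mapsto(r(y),\gamma(y)(y-r(y)))$ is a $C^1$ diffeomorphism of $\Gamma$ onto the total space of $P|_F$.*

*Proof.* By (3.1), $r$ is a retraction. It fixes $\bar x$, and $Dr(\bar x)=I-A(\bar x)$. By Lemma 2.1, $F$ is a connected submanifold of dimension $l$.

(i) If $r(y)=z$, then $z\in L_y$, so $y\in L_z$. By Lemma 2.1, $r^{-1}(z)$ is a $k$-dimensional submanifold near $z$. It therefore contains a relatively open neighborhood $O$ of $z$ in $L_z$.

For $0<t\le1$, put $r_t(y)=r(y)+t(y-r(y))$. By (3.1), $r\circ r_t=r$. Hence $r_t$ is injective, and $r_t(\Gamma)$ is open by invariance of domain. Let $r(y)=z$, and choose $t$ with $r_t(y)\in O$. For $y'\in L_z$ near $y$, the point $z+t(y'-z)$ lies in $O\cap r_t(\Gamma)$. Write it as $r_t(y'')$. Then $r(y'')=z$, which forces $y''=y'$. Thus $r^{-1}(z)$ is open and closed in the convex set $L_z$.

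(ii) Exhaust $\Gamma$ by compact convex neighborhoods $K_j$ of $\bar x$, with $K_j\subset\operatorname{int}K_{j+1}$. By separation and compactness, a finite sum of cubes of positive parts of affine functions gives a $C^2$ convex function $\omega_j\ge0$ which vanishes on $K_j$ and is at least $j$ outside $K_{j+1}$. Then
$$\omega(y)=|y-\bar x|^2+\sum_j\omega_j(y)$$
is proper, strongly convex and $C^2$ on $\Gamma$. Its only critical point is $\bar x$.

For $z\in F$, let $e(z)$ be the unique minimizer of $\omega$ on $L_z$. The map $e$ is $C^1$ by the implicit function theorem, and $r\circ e=\mathrm{id}$ by (i). Hence $De(z)$ is injective and
$$R^n=\operatorname{im}De(z)\oplus P_z .$$
The function $V=\omega\circ e$ is proper, because $\{V\le t\}=r(\{\omega\le t\})$. If $dV(z)=0$, then $\nabla\omega(e(z))$ is orthogonal to both summands. So $e(z)=\bar x$ and $z=\bar x$.

Give $F$ a compatible $C^\infty$ structure. In a chart $u$ centered at $\bar x$,
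$$dV(u)u=2|De(0)u|^2+o(|u|^2)>0$$
for small $u\ne0$. A partition of unity gives a $C^\infty$ field $\xi$, equal to $-u$ near $\bar x$, with $dV(\xi)<0$ off $\bar x$. Multiplying by a positive function equal to $1$ near $\bar x$, we make it complete. Lemma 2.2 applies.

(iii) By (i), $y\mapsto(r(y),y-r(y))$ is a $C^1$ diffeomorphism onto $\{(z,v)\in P|_F:z+v\in\Gamma\}$, with inverse $(z,v)\mapsto z+v$. Put
$$\Delta(z,v)=\omega(z+v)-\omega(z)-\langle\nabla\omega(z),v\rangle\ge|v|^2 .$$
This $C^1$ function increases to $\infty$ along each ray of each fiber. Hence $(z,v)\mapsto(z,(1+\Delta)v)$ is a bijection onto $P|_F$. Its Jacobian in $v$ is
$$(1+\Delta)^{k-1}(1+\Delta+\langle\nabla_v\Delta,v\rangle)>0,$$
so it is a diffeomorphism. ∎

**Remark 3.1.** Representing an affine fiber by its point nearest to the origin is customary for skew fibrations; see [19]. The section $e$ adapts this device to convex domains.

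Next, we give some properties of pseudoinvex functions.

**Definition 3.1.** *A nonempty set $K\subseteq\Gamma$ is saturated if it is closed in $\Gamma$, it is $\eta$-invex, and $T(x,y)\in K$ for all $x\in K$ and $y\in\Gamma$.*

**Theorem 3.2.** *Let $f$ be pseudoinvex with respect to the regular kernel $\eta$. Then*

(i) *$f$ satisfies Condition A;*

(ii) *every sublevel set $\{f\le c\}$ which is nonempty and closed in $\Gamma$ is saturated;*

(iii) *if $f$ is continuous and has a minimizer, every local maximizer of $f$ is a global minimizer.*

*Proof.* (i) For $z=T(x,y)$, we have $\eta(x,z)=0$ and $f'_+(z;0)=0$. Hence $f(x)\ge f(z)$.

(ii) Let $f(x),f(y)\le c$ and $z=T(x,y)$. By (i), $f(z)\le c$. Suppose that $w\in(y,z)$ and $f(w)>c$. By (3.1), $\eta(x,w)=z-w$ and $\eta(y,w)=y-w$, so the Dini derivative at $w$ is negative in both directions. Thus $w$ is a strict local maximizer of $f$ on the segment. Such points $w$ form an open subset of the segment, whereas a real function on an interval has at most countably many strict local maximizers. Hence there are none.

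(iii) Let $s$ be a minimizer, $f(y)>f(s)$ and $z=T(s,y)$. Then $z\ne y$ by (i). By Theorem 3.1(i), the points $w_t=y+t(y-z)$ satisfy $\eta(s,w_t)=z-w_t$ for small $t>0$. Since $f(w_t)>f(s)$, we have $f'_+(w_t;z-w_t)<0$. The minimum of $f$ on $[y,w_t]$ is therefore attained only at $y$, and $f(w_t)>f(y)$. ∎

For $O\subseteq\Gamma$ and $y\in\Gamma$, define the convex cone
$$C(O,y)=H_y+\operatorname{cone}\{\eta(x,y):x\in O\}.$$

**Remark 3.2.** This cone is generated by the values of the continuous fields $\eta(x,\cdot)$, $x\in O$, and $(I-A(\cdot))h$, $h\in R^n$. These fields are tangent to every saturated set $K\supseteq O$, as the curves $q+t\eta(x,q)$ and $T(q,q+th)$ show. An interior point of the cone is interior to the cone generated by finitely many of them, so Lemma 2.3 applies to it. Under a $C^1$ change of coordinates, we transport these fields and cones by the derivative and keep their names.

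## 4 Classification of the solution sets of pseudoinvex programs

Consider the program
$$(P)\qquad\min f(x)\quad\text{s.t.}\quad x\in\Gamma,$$
and denote its solution set by $S$. We first straighten an arbitrary saturated set.

**Theorem 4.1.** *Let $\eta$ be a regular kernel on $\Gamma$, and let $K$ be saturated. Then there are an integer $0\le m\le n$ and a $C^1$ diffeomorphism $\Psi:\Gamma\to R^m\times R^{n-m}$ such that*

(a) *$\Psi(K)=\{p\le1\}\times\{0\}$ for a star body $\{p\le1\}\subseteq R^m$;*

(b) *for $\bar x=\Psi^{-1}(0)$ and every $y\ne\bar x$, the derivative of $|\Psi|^2$ at $y$ is negative on some vector of $C(\{\bar x\},y)$.*

*Proof.* For $y\in K$, put $E_y=\operatorname{span}\{\eta(x,y):x\in K\}\subseteq P_y$. Then
$$T(K,y)=K\cap L_y\subseteq y+E_y.\tag{4.1}$$

(i) We prove that $K\cap L_y$ has interior points relative to $y+E_y$, arbitrarily close to $y$. Choose $x_i\in K$ such that the vectors $\eta(x_i,y)$ form a basis of $E_y$. For $q\in K\cap L_y$, the curves $T(q+t\eta(x_i,q),y)$ start at $q$ and lie in $K\cap L_y$. Their initial velocities $D_1T(q,y)\eta(x_i,q)$ are continuous in $q$, and equal $\eta(x_i,y)$ at $q=y$. Now apply Lemma 2.3 in the affine space $y+E_y$.

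(ii) We prove that $\dim E_y$ is constant on $K$. Each point of $K$ has an open neighborhood $U$ such that
$$\|D_1T(x,y')-A(y)\|<1,\qquad\forall x,y,y'\in U.$$
For such points, $D_1T(x,y')$ is injective on $P_y$. Let $y,y'\in K\cap U$, and let $x\in U$ be a relative interior point of $K\cap L_y$, as in (i). By (4.1) for $y'$, the map $D_1T(x,y')$ sends $E_y$ into $E_{y'}$. So $\dim E_y\le\dim E_{y'}$, and equality follows by symmetry.

Fix $\bar x\in K$, and take $r$ and $F$ from Theorem 3.1. The connected set $F$ lies in $K$, and $[y,r(y)]\subseteq K$ for $y\in K$. Thus $K$ is connected, and $\dim E_y$ has a constant value $d$. Put $m=l+d$.

(iii) We construct preliminary coordinates. By (ii), the fields $\eta(x_i,\cdot)$ from (i) are local frames of $E$. Hence $E|_F$ is a $C^1$ subbundle of $P|_F$. By Theorem 3.1(ii), it and its orthogonal complement in $P|_F$ are trivial. Theorem 3.1(iii) then gives a $C^1$ diffeomorphism
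$$\Psi:\Gamma\to R^l\times R^d\times R^{k-d},\qquad\Psi(\bar x)=0,$$
under which $r$ becomes the projection onto $R^l$. The set
$$M=\bigcup_{z\in F}(z+E_z)\cap\Gamma$$
becomes $R^m\times\{0\}$. Since $y\in L_{r(y)}$, (4.1) gives $K\subseteq M$.

If $y\notin F$ and $\Psi(y)=(u,v)\in R^l\times R^k$, then $\eta(\bar x,y)=r(y)-y$ becomes a positive multiple of $(0,-v)$. If $y\in F\setminus\{\bar x\}$, then $\Psi(y)=(u,0)$ with $u\ne0$. In that case $H_y$ is complementary to $P_y=\ker Dr(y)$, so it contains a vector whose first component is $-u$. This proves (b).

Identify $M$ with $R^m$. For $y\in K$, Remark 3.2 shows that $C(K,y)\subseteq R^m$. This cone spans $H_y\oplus E_y$, of dimension $m$, so it has interior points in $R^m$. By Lemma 2.3, so does $K$. Choose $\bar x$ anew at such a point and repeat the construction. Near $\bar x$, the set $K$ is an $m$-dimensional manifold contained in the new $m$-dimensional manifold $M$. We may therefore assume that $0\in\operatorname{int}K$. Here and in the rest of the proof, interiors and boundaries refer to $R^m$.

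(iv) We make $K$ star-shaped. For every $y\in R^m\setminus\{0\}$, choose $w$ with $\langle w,y\rangle<0$, and with $w\in\operatorname{int}C(K,y)$ if $y\in K$. This is possible by (b). The requirements are convex in $w$, and the same $w$ satisfies them near $y$, by Lemma 2.3.

A partition of unity and a normalization give a $C^\infty$ field $\xi$ on $R^m$ such that
$$\xi(y)=-y\ \text{ near }0,\qquad\langle\xi(y),y\rangle=-|y|^2,\qquad\xi(y)\in\operatorname{int}C(K,y)\ \text{ on }\partial K.$$
This field is complete, and the diffeomorphism $\Theta$ of Lemma 2.2 preserves the norm. Replace $\Psi$ by $(\Theta\times\mathrm{id})\circ\Psi$. Property (b) is unchanged, and now $-y\in\operatorname{int}C(K,y)$ on $\partial K$. By Lemma 2.3, for each $y\in\partial K$ there is $\delta\in(0,1)$ such that
$$(1-t)q+tv\in K\qquad(q\in K,\ |q-y|<\delta,\ |v|<\delta,\ 0\le t<\delta).\tag{4.2}$$

The segment from a point of $K$ toward $0$ thus enters $\operatorname{int}K$ at once. It cannot reach $\partial K$ later, since (4.2), applied to a point $q$ just before the first such point, would make that point interior. Hence $[0,q)\subseteq\operatorname{int}K$ for all $q\in K$.

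The gauge $p(a)=\inf\{t>0:a\in tK\}$ therefore satisfies $\{p\le1\}=K$ and $\{p<1\}=\operatorname{int}K$, so it is continuous. By (4.2), $p(q+u)\le1+2|u|/\delta$ for $q\in\partial K$ near $y$ and all small $u$. By homogeneity, $p$ is locally Lipschitz on $\{p>0\}$. ∎

**Lemma 4.1.** *Let $\{p\le1\}\subseteq R^m$ be a star body, and let $Z=\{\theta\in\partial\bar B^m:p(\theta)=0\}$. Let $K_0$ be a compact convex neighborhood of $0$ in $R^m$ with $Z\subseteq\partial K_0$. Then there is a homeomorphism*
$$j:R^m\to R^m\setminus\{t\theta:t\ge1,\ \theta\in Z\}$$
*which maps $\{p\le1\}$ onto $K_0\setminus Z$ and satisfies $j(ta)=tj(a)$ for $p(a)=1$ and $t\ge1$.*

*Proof.* Put
$$\kappa(a)=1-\frac{1-p(a)}{1+|a|}\ \text{ if }p(a)\le1,\qquad\kappa(a)=p(a)\ \text{ if }p(a)\ge1.$$
On each ray from $0$, this continuous function increases strictly from $0$. Its limit is $1$ for directions in $Z$, and $\infty$ for other directions. Let $p_0$ be the gauge of $K_0$, and set $j(a)=\kappa(a)a/p_0(a)$ and $j(0)=0$. This is a continuous bijection with the stated properties. It is a homeomorphism by invariance of domain. ∎

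**Theorem 4.2.** (i) *Suppose that*

(1) *$\Gamma\subseteq R^n$ is open, convex and $\eta$-invex;*

(2) *$\eta$ is of class $C^1$ and satisfies Condition C;*

(3) *$f$ is pseudoinvex with respect to $\eta$, and $S$ is nonempty and closed in $\Gamma$.*

*Then a $C^1$ diffeomorphism of $\Gamma$ onto $R^n$ carries $S$ to a star body in a linear subspace. In particular, $S$ is homeomorphic to $\bar B^m\setminus Z$, where $0\le m\le n$ and $Z\subseteq\partial\bar B^m$ is closed.*

(ii) *Conversely, every such set $\bar B^m\setminus Z$ is homeomorphic to the solution set of a preinvex program on $R^n$, with $f$ and $\eta$ of class $C^\infty$ and $\eta$ satisfying Condition C.*

*Proof.* Part (i) follows from Theorems 3.2(ii) and 4.1, and from Lemma 4.1 with $K_0=\bar B^m$.

For (ii), let $\varphi$ be a $C^\infty$ convex function on $R$ which vanishes on $(-\infty,0]$ and is positive elsewhere. If $Z=\emptyset$, take $\eta(x,y)=x-y$ and $f(a,w)=\varphi(|a|^2-1)+|w|^2$ on $R^m\times R^{n-m}$.

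If $Z\ne\emptyset$, an inversion centered at a point of $Z$ identifies $\bar B^m\setminus Z$ with
$$\big((0,\infty)\times R^{m-1}\big)\cup(\{0\}\times U)\tag{4.3}$$
for an open set $U\subseteq R^{m-1}$. Choose a $C^\infty$ function $b\ge0$ with $\{b>0\}=U$, and put
$$f(u,v,w)=\varphi(ub(v)-1)+|w|^2,\qquad(u,v,w)\in R\times R^{m-1}\times R^{n-m}.$$
Then $S=\{ub(v)\le1,\ w=0\}$. The map $(u,v)\mapsto(e^{-u}(1-ub(v)),v)$ takes $S$ bijectively onto (4.3). It is a homeomorphism, since the $u$-derivative of its first component is negative on $S$.

We next find a $C^\infty$ function $h$ with
$$h(u,v,v)=u,\qquad h(u,v,v')\,b(v')\le\max\{1,ub(v)\}.$$
Near a point with $v\ne v'$, take $h=0$. Near a point with $v=v'\in U$, take $h=ub(v)/b(v')$. Near a point with $v=v'\notin U$, take $h=u$. Both requirements are convex in $h$, so a partition of unity joins these choices.

For $x=(u,v,w)$ and $y=(u',v',w')$, set $\eta(x,y)=(h(u,v,v')-u',\,0,\,w-w')$. The function $f$ is convex in $(u,w)$ and satisfies Condition A. Example 3.1 completes the proof. ∎

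**Corollary 4.1.** *Under the assumptions of Theorem 4.2(i), suppose that $S$ is a topological manifold without boundary, or that $f$ is real analytic. Then a $C^1$ diffeomorphism of $\Gamma$ onto $R^n$ carries $S$ to a linear subspace.*

*Proof.* The boundary of the manifold $\bar B^m\setminus Z$ is $\partial\bar B^m\setminus Z$, so $p=0$ in the first case. In the second case, use the proof of Theorem 4.1 with $K=S$. By step (i), $f$ is minimal on a nonempty relatively open subset of each convex set $(z+E_z)\cap\Gamma$, $z\in F$. Analyticity gives $S=M$. ∎

**Remark 4.1.** Thus the exotic solution manifolds of [11] do not occur for regular kernels. Also, nonempty intersections of saturated sets are saturated. Hence the conclusion of Theorem 4.2(i) holds for a nonempty solution set of $\min\{f(x):x\in\Gamma,\ g_i(x)\le0\}$, when $f$ and all $g_i$ are lower semicontinuous and pseudoinvex for the same regular kernel.

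## 5 Convexification of pseudoinvex programs

In this section, we pass from the solution set to the objective. Until the end of the proof of Theorem 5.1, $\eta$ is a regular kernel, $f$ is continuous and pseudoinvex, and $S\ne\emptyset$. We subtract a constant so that $\min f=0$.

Using Theorem 4.1 with $K=S$, we identify $\Gamma$ with $R^m\times R^{n-m}$, so that $S=\{(a,0):p(a)\le1\}$. For $y=(a,b)$, put
$$\pi(y)=\Big(\frac a{\max\{1,p(a)\}},0\Big),\qquad\rho(y)=(p(a)-1)_++|b|,\qquad X_0(y)=\pi(y)-y.$$
These maps are locally Lipschitz, $S=\{\rho=0\}$, and $\pi$ retracts $R^n$ onto $S$. For $y_t=\pi(y)+t(y-\pi(y))$ with $t>0$, direct calculation gives
$$\pi(y_t)=\pi(y),\qquad\rho(y_t)=t\rho(y).\tag{5.1}$$
The orbits of $X_0$ in $R^n\setminus S$ are therefore open half-lines issuing from $S$. Moreover, $\langle X_0(y),y\rangle\le0$ and $|X_0(y)|\le\max\{1,|y|\}\rho(y)$.

The function $f$ need not decrease along $X_0$, but it does along a nearby field. We write $o(\rho)$ for a quantity whose ratio to $\rho(y)$ tends to $0$ as $y\notin S$ tends to any point of $S$.

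**Lemma 5.1.** *There is a $C^\infty$ field $X$ on $R^n\setminus S$ such that*

(1) *$X=X_0+o(\rho)$;*

(2) *$\langle X(y),y\rangle<0$ when $|y|\ge1$;*

(3) *$f$ decreases strictly along the orbits of $X$.*

*Proof.* For $y\notin S$, let $G(y)=C(\{f<f(y)\},y)$. We begin in the original coordinates. The point $T(\bar x,y)$ lies in $S\cap L_y$. All $x\in L_y$ near it satisfy $f(x)<f(y)$, and the vectors $\eta(x,y)=x-y$ fill an open subset of $P_y$. Hence $\operatorname{int}G(y)\ne\emptyset$.

An interior vector of $G(y)$ is interior to the cone of finitely many generators. By continuity of $f$, the same fields are generators at nearby points. The first assertion of Lemma 2.3, applied on the whole space, shows that $\{(y,w):w\in\operatorname{int}G(y)\}$ is open.

With $s=\Psi^{-1}(\pi(\Psi(y)))$, put
$$X_1(y)=\eta(s,y)+(I-A(y))(s-y)\in G(y).$$
As $y$ tends to a point of $S$, so does $s$, and $\eta(s,y)=A(y)(s-y)+o(|s-y|)$. Thus $X_1(y)=s-y+o(|s-y|)$. Since $\Psi$ is a $C^1$ diffeomorphism, $X_1=X_0+o(\rho)$ in the new coordinates, which we use from now on.

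Let $\varepsilon=|X_1-X_0|+\rho^2=o(\rho)$. Then $\langle X_1(y),y\rangle<\varepsilon(y)|y|$. Theorem 4.1(b) and a partition of unity give a continuous field $Y$ on $R^n$, zero near $0$, such that $Y(y)\in C(\{\bar x\},y)$ everywhere and $\langle Y(y),y\rangle=-|y|$ for $|y|\ge1$. The continuous field $X_2=X_1+\varepsilon Y$ lies in $G$ and satisfies (1) and (2).

The requirements $X(y)\in\operatorname{int}G(y)$, $|X-X_2|<\rho^2$ and (2) are convex in $X(y)$. They can be met locally by constant fields, so a partition of unity gives a $C^\infty$ field $X$ meeting all three.

Let $y(t)$ be an orbit of $X$, fix $t_0$, and put $K=\{f\le f(y(t_0))\}$. By Theorem 3.2(ii) and Lemma 2.3, $y(t)\in\operatorname{int}K$ for all $t>t_0$ close to $t_0$. By Theorem 3.2(iii), $y(t)$ is not a local maximizer, so $f(y(t))<f(y(t_0))$. Since $t_0$ is arbitrary and $f$ is continuous, (3) follows. ∎

**Lemma 5.2.** *The following statements hold for both $X$ and $X_0$.*

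(1) *In a neighborhood of $S$, $\rho$ decreases strictly along the orbits outside $S$.*

(2) *For each $s\in S$ and each neighborhood $V$ of $s$, there are a neighborhood $V'$ of $s$ and a compact set $Q\subseteq V\setminus S$ with the following property: every $y\in V'\setminus S$ lies on a forward half-orbit which starts in $Q$ and stays in $V$.*

(3) *Every forward orbit converges to a point of $S$.*

*Proof.* We use (5.1), Lemma 5.1(1) and the local Lipschitz continuity of $\rho$. They give a ball $\{|y-s|\le3\delta\}\subseteq V$ and a constant $C$ such that orbits in this ball satisfy
$$\frac d{dt}\rho(y(t))\le-\frac12\rho(y(t))\quad\text{a.e.},\qquad|\dot y(t)|\le C\rho(y(t)).$$
This proves (1). It also bounds the length of an arc in the ball by $2C$ times the change of $\rho$ along it.

Choose $c>0$ with $2Cc<\delta$, and set
$$V'=\{|y-s|<\delta,\ \rho<c\},\qquad Q=\{|y-s|\le2\delta,\ \rho=c\}.$$
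Forward in time, the orbit of $y\in V'\setminus S$ has length less than $\delta$ and converges to a point of $S$. Backward in time, $\rho$ grows at least exponentially, and reaches $c$ within length less than $\delta$. This proves (2).

Statement (3) is clear for $X_0$. A forward orbit of $X$ is bounded, by Lemma 5.1(2). It cannot remain in a compact subset of $R^n\setminus S$, since $f$ would be constant on an orbit in its limit set. It therefore enters one of the sets $V'$, and converges. ∎

**Lemma 5.3.** *Let $K_0\subseteq\bar B$ be nonempty, compact and convex. Let $\nu:\partial B\to[0,\infty]$ be lower semicontinuous, with zero set $K_0\cap\partial B$. Then there is a convex function $g:B\to[0,\infty)$ with zero set $K_0\cap B$ which tends to $\nu(e)$ along every segment from a point of $B$ to a point $e\in\partial B$.*

*Proof.* Extend $\nu$ to $B$ by $\nu(x)=\operatorname{dist}(x,K_0)/(1-|x|)$. The extension is lower semicontinuous on $\bar B$, with zero set $K_0$. By Carathéodory's theorem [20, Corollary 17.1.5], its convex envelope is
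$$g(x)=\min\Big\{\sum_{i=0}^n\lambda_i\nu(x_i):\ x_i\in\bar B,\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_ix_i=x\Big\},$$
where $0\cdot\infty=0$. By compactness, the minimum is attained and $g$ is lower semicontinuous. Thus its zero set is $K_0$. It is finite on $B$, and it equals $\nu$ on $\partial B$, whose points are extreme. Along a segment ending at $e$, lower semicontinuity gives $\liminf g\ge g(e)$, and convexity gives $\limsup g\le g(e)$. ∎

We now prove the main result.

**Theorem 5.1.** *Suppose that*

(1) *$\Gamma\subseteq R^n$ is open, convex and $\eta$-invex;*

(2) *$\eta$ is of class $C^1$ and satisfies Condition C;*

(3) *$f$ is continuous and pseudoinvex with respect to $\eta$, and $S\ne\emptyset$.*

*Then there are a homeomorphism $\Phi$ of $\Gamma$ onto the open unit ball $B$ and a convex function $g:B\to R$ such that $f=g\circ\Phi$.*

*Proof.* We use the coordinates above. If $S=\Gamma$, then $f$ is constant and there is nothing to prove.

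(i) We construct a convex model of $S$. Let $Z=\{\theta\in\partial\bar B^m:p(\theta)=0\}$ and
$$K_0=\operatorname{conv}\big(Z\cup\tfrac12\bar B^m\big)\subseteq R^m\times\{0\}.$$
Then $K_0\cap\partial B=Z$. Take $j$ from Lemma 4.1, and put $J(a,b)=(j(a),b)$. This is a homeomorphism onto an open set which contains $\bar B\setminus Z$ and misses $Z$. It maps $S$ onto $K_0\cap B$. It maps each orbit of $X_0$ outside $S$ onto an open half-line which issues from $K_0\cap B$ and misses $K_0$.

(ii) We construct a common cross-section of the two flows. For $y\notin S$, let $\mu(y)\in(0,\infty]$ be the supremum of $f$ on the $X$-orbit of $y$. By continuous dependence on initial data, $\mu$ is lower semicontinuous. By Lemma 5.2(2), it has a positive lower bound near each point of $S$. Hence $S$ has an open neighborhood $U$, with $J(U)\subseteq B$, such that on $U\setminus S$ we have $\rho<\mu$ and $\rho$ decreases strictly along both flows.

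The function $\rho$ has a positive minimum on each nonempty compact set disjoint from $U$. So there is a continuous, nondecreasing, unbounded function $\lambda>0$, constant on $[0,1]$, such that
$$\Lambda(y):=\lambda(|y|)\rho(y)>1\qquad\text{outside }U.$$
Put $N=\{\Lambda\le1\}$ and $\Sigma=\{\Lambda=1\}$. The factor $\lambda(|y|)$ does not increase along either flow, so $\Lambda$ decreases strictly along both in $U\setminus S$. Thus $N$ is forward invariant, and each orbit meets $\Sigma$ at most once.

Every orbit enters $N$, by Lemma 5.2(3). No orbit of $X_0$ outside $S$ lies wholly in $N$, by (5.1). If a backward orbit of $X$ remained in $N$, then $\rho$ would have a positive lower bound on it, and $\lambda(|y|)$ would be bounded. It would thus remain in a compact subset of $R^n\setminus S$, and $f$ would be constant on an orbit in its limit set. This contradicts Lemma 5.1(3).

Therefore the $X$-orbit and the $X_0$-orbit of $y\notin S$ each meet $\Sigma$ exactly once, at points $\sigma(y)$ and $\sigma_0(y)$. These points depend continuously on $y$, because $\Lambda$ crosses the value $1$ strictly.

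(iii) We construct the convex function. Define $\nu=0$ on $Z$, and
$$\nu(e)=\mu\big(\sigma_0(J^{-1}(e))\big),\qquad e\in\partial B\setminus Z.$$
This function is lower semicontinuous, with zero set $Z$. Let $g$ be given by Lemma 5.3. For $z\in\Sigma$, the image under $J$ of the $X_0$-orbit of $z$ meets $B$ in a segment. On this segment $g$ is convex and positive, with limit $0$ at the initial point. It therefore increases strictly from $0$ to $\mu(z)$.

(iv) We match the two functions off $S$. Put
$$W=\{(z,c):z\in\Sigma,\ 0<c<\mu(z)\},\qquad W_0=\{(z,c):z\in\Sigma,\ 0<c\le\rho(z)\}.$$
Then $W_0\subseteq W$. The following four maps are continuous bijections:
$$\alpha=(\sigma,f):R^n\setminus S\to W,\qquad\beta=(\sigma_0\circ J^{-1},g):B\setminus K_0\to W,$$
$$\alpha_0=(\sigma,\rho):N\setminus S\to W_0,\qquad\beta_0=(\sigma_0,\rho):N\setminus S\to W_0.$$
Their inverses are continuous, because the orbits depend continuously on $z$ and the second components are strictly monotone along them.

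Since $\alpha_0=\beta_0$ on $\Sigma$, the map $\beta_0\circ\alpha_0^{-1}$ fixes the points $(z,\rho(z))$. It extends by the identity to a homeomorphism $\chi$ of $W$ which preserves the coordinate $c$. Define
$$\Phi=\beta^{-1}\circ\chi\circ\alpha\ \text{ on }R^n\setminus S,\qquad\Phi=J\ \text{ on }S.$$
Then $\Phi$ is a bijection onto $B$, it is continuous off $S$, and $g\circ\Phi=f$.

(v) We prove continuity at $s\in S$. Since $J$ is continuous, it suffices to consider $y_i\to s$ with $y_i\notin S$. Then $f(y_i)\to0$.

Let $V\subseteq N$ be a neighborhood of $s$, and take $Q$ from Lemma 5.2(2). For large $i$, the $X$-orbit of $y_i$ passes through a point of $Q$ and then stays in $V$. Also,
$$f(y_i)<\min_Q\rho\le\rho(\sigma(y_i)).$$
Thus $\alpha(y_i)\in W_0$. The point $y_i'=\alpha_0^{-1}(\alpha(y_i))$ lies in $N$ on the same orbit, and $\rho(y_i')=f(y_i)$. It comes after the point of $Q$, so $y_i'\in V$. As $V$ is arbitrary, $y_i'\to s$.

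Next, $y_i''=J^{-1}(\Phi(y_i))$ lies on the $X_0$-orbit of $y_i'$. For large $i$, this orbit also passes through $Q$ and then stays in $V$, and
$$g(J(y_i''))=f(y_i)<\min_Q\,g\circ J .$$
By the monotonicity in (iii), $y_i''\in V$. Hence $y_i''\to s$, and $\Phi(y_i)\to J(s)=\Phi(s)$.

So $\Phi$ is a continuous bijection onto $B$. By invariance of domain, it is a homeomorphism. ∎

For $\eta(x,y)=x-y$, Theorem 5.1 takes the following form.

**Corollary 5.1.** *A continuous pseudoconvex function on an open convex subset of $R^n$ which attains its minimum becomes convex after a homeomorphism of its domain onto $B$.*

**Remark 5.1.** The homeomorphism in Theorem 5.1 depends on $f$. It cannot always be a $C^1$ diffeomorphism, because $f(x)=\sqrt{|x|}$ is pseudoconvex and not locally Lipschitz. Nor can $B$ always be replaced by $R^n$, even when $\Gamma=R^n$. In Theorem 4.2(ii), take $m=n=2$ and let $Z$ consist of three points. Then $S$ has three boundary components, whereas a closed convex subset of the plane has at most two.

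Examples 5.1 and 5.2 show that the smoothness of $\eta$ cannot be lowered to Lipschitz continuity, and that the convexity of $\Gamma$ cannot be replaced by a topological condition.

**Example 5.1.** On $R^2$, with $\varphi$ as in the proof of Theorem 4.2, let
$$f(x)=\varphi(x_1^2-x_2^2),\qquad\eta(x,y)=(h-y_1,0),\qquad h=\operatorname{sign}(x_1)\,(|x_1|-|x_2-y_2|)_+ .$$
The kernel is globally Lipschitz and has the form of Example 3.1. Condition A follows from
$$h^2-y_2^2\le(x_1^2-x_2^2)_+ .$$
This inequality is clear if $|y_2|\ge|x_2|$ or $|h|\le|y_2|$. Otherwise, multiply $0<|h|-|y_2|\le|x_1|-|x_2|$ by $|h|+|y_2|\le|x_1|+|x_2|$.

Since $f$ is convex in $x_1$, it is a $C^\infty$ preinvex function. Its solution set $\{|x_1|\le|x_2|\}$ is two-dimensional and is disconnected by removing the origin. It is not homeomorphic to any convex set.

**Example 5.2.** Let $\mathcal W\subset R^3$ be the Whitehead manifold, an open set not homeomorphic to $R^3$. The open set $\Gamma=\mathcal W\times R$ is homeomorphic to $R^4$ (see [21]). The linear kernel $\eta(x,y)=(0,0,0,x_4-y_4)$ satisfies Condition C, and $f(x)=x_4^2$ is preinvex on $\Gamma$. The solution set $\mathcal W\times\{0\}$ is not homeomorphic to any convex set.

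## 6 Variational-like inequality

Following [4], consider the Stampacchia-type and Minty-type problems of finding $\bar x\in\Gamma$ such that
$$\text{(SVLI)}\qquad f'_+(\bar x;\eta(x,\bar x))\ge0,\qquad\forall x\in\Gamma,$$
$$\text{(MVLI)}\qquad f'_+(x;\eta(\bar x,x))\le0,\qquad\forall x\in\Gamma.$$
Denote their solution sets by $S_{\rm SVLI}$ and $S_{\rm MVLI}$.

**Theorem 6.1.** *Under the assumptions of Theorem 5.1,*
$$S_{\rm SVLI}=S_{\rm MVLI}=S,$$
*so both sets have the form given in Theorem 4.2(i). The map $\Phi$ carries them onto the common solution set of the ordinary Stampacchia and Minty inequalities for the convex function $g$ on $B$.*

*Proof.* The equality $S_{\rm SVLI}=S$ is immediate from pseudoinvexity, as observed in [4, Theorem 5.1].

Let $\bar x\in S$. If $x\notin S$, then $f'_+(x;\eta(\bar x,x))<0$. If $x\in S$, this derivative is zero, because $S$ is $\eta$-invex. Hence $\bar x\in S_{\rm MVLI}$.

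Conversely, let $\bar x\in S_{\rm MVLI}$ and $s\in S$. Then $z=T(s,\bar x)\in S$. By (3.1), $\eta(\bar x,x)=\bar x-x$ for $x\in[z,\bar x]$. The continuous function $t\mapsto f(z+t(\bar x-z))$ thus has nonpositive upper right derivative on $[0,1)$. Hence $f(\bar x)\le f(z)$, and $\bar x\in S$.

The same equalities hold for $g$ with the kernel $x-y$, and $\Phi(S)=\operatorname{argmin}g$. ∎

## References

1. Mangasarian, OL: A simple characterization of solution sets of convex programs. Oper Res Lett. **7**, 21–26 (1988)
2. Jeyakumar, V, Yang, XQ: On characterizing the solution sets of pseudolinear programs. J Optim Theory Appl. **87**, 747–755 (1995)
3. Yang, XM: On characterizing the solution sets of pseudoinvex extremum problems. J Optim Theory Appl. **140**, 537–542 (2009)
4. Liu, C, Yang, X, Lee, H: Characterizations of the solution sets of pseudoinvex programs and variational inequalities. J Inequal Appl. **2011**, 32 (2011)
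5. Mohan, SR, Neogy, SK: On invex sets and preinvex functions. J Math Anal Appl. **189**, 901–908 (1995)
6. Hanson, MA: On sufficiency of the Kuhn–Tucker conditions. J Math Anal Appl. **80**, 545–550 (1981)
7. Craven, BD: Invex functions and constrained local minima. Bull Aust Math Soc. **24**, 357–366 (1981)
8. Ben-Israel, A, Mond, B: What is invexity? J Aust Math Soc Ser B. **28**, 1–9 (1986)
9. Zălinescu, C: A critical view on invexity. J Optim Theory Appl. **162**, 695–704 (2014)
10. Grüne, L, Sontag, ED, Wirth, FR: Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes. Syst Control Lett. **38**, 127–134 (1999)
11. Boumal, N, Criscitiello, C, Rebjock, Q: Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972 (2026)
12. Sontag, ED: Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849 (2026)
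13. Thoma, V, Shen, Z, He, N: On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045 (2026)
14. Weir, T, Mond, B: Pre-invex functions in multiple objective optimization. J Math Anal Appl. **136**, 29–38 (1988)
15. Hirsch, MW: Differential Topology. Springer, New York (1976)
16. Cartan, H: Sur les rétractions d'une variété. C R Acad Sci Paris Sér I. **303**, 715 (1986)
17. Bony, JM: Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. Ann Inst Fourier. **19**, 277–304 (1969)
18. Rockafellar, RT: Clarke's tangent cones and the boundaries of closed sets in $R^n$. Nonlinear Anal. **3**, 145–154 (1979)
19. Harrison, M: Skew flat fibrations. Math Z. **282**, 203–221 (2016)
20. Rockafellar, RT: Convex Analysis. Princeton University Press, Princeton (1970)
21. McMillan, DR: Cartesian products of contractible open manifolds. Bull Am Math Soc. **67**, 510–514 (1961)
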